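# A short convergence proof for the proximal gradient algorithm NPG1 under a locally Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoai and Thai proved that their adaptive proximal gradient algorithm NPG1 solves convex *composite optimization problems* whose smooth term has only a *locally Lipschitz* gradient. The objective values eventually decrease, the iterates converge to a solution, and the last iterate has an explicit $O(1/k)$ error bound. We give a short, self-contained proof with the same parameter range and the same constant. The main difficulty is the boundedness of the iterates. We obtain it from a two-term energy that contains neither objective values nor ratios of stepsizes. A counting argument and one telescoping inequality then finish the proof. The argument also shows that the square-root safeguard of NPG1 is not needed for this theorem.

**Keywords** proximal gradient method · adaptive stepsize · composite optimization problems · locally Lipschitz gradient

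**Mathematics Subject Classification (2010)** 90C25 · 65K05

## 1 Introduction

### 1.1 Problem description and motivation

This note concerns the problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x)\tag{P}$$
in the setting of Hoai and Thai [2].

**Assumption 1** *The functions $f,g:\mathbb R^n\to(-\infty,+\infty]$ are proper and closed, and:*

*(A1) $g$ is convex;*

*(A2) $f$ has a convex domain and is differentiable on its interior, which contains $\operatorname{dom}(g)$;*

*(A3) $F$ attains its minimum value $F_*$ on a nonempty set $X^*$.*

Given $x^0\in\operatorname{dom}(g)$ and stepsizes $t_k>0$, the proximal gradient method computes
$$x^{k+1}=\operatorname{Prox}_{t_kg}\big(x^k-t_k\nabla f(x^k)\big),\qquad \operatorname{Prox}_{tg}(y)=\operatorname*{argmin}_{x}\Big\{g(x)+\frac1{2t}\|x-y\|^2\Big\}.\tag{1.1}$$

The algorithm NPG1 of [2] selects $t_k$ without line search. It cuts the stepsize when the observed curvature is large. Otherwise it lets the stepsize grow by a factor of at most $1+\gamma_k$, where $\sum_k\gamma_k<\infty$. The main result of that paper, [2, Theorem 3.2], gives eventual descent, convergence of the iterates and a last-iterate rate when $f$ is convex and $\nabla f$ is locally Lipschitz.

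Since no step is ever rejected, the objective may increase. A Lipschitz constant therefore becomes available only after the iterates have been bounded by other means. Our aim is to simplify this step and those that follow it.

**Related works:** Malitsky and Mishchenko [8, 9] bounded the iterates of adaptive gradient methods by Lyapunov functions, and Latafat et al. [5, 6] developed this approach for composite problems. Stepsizes with summable growth appear in Liu et al. [7] and in NGD [3], the predecessor of NPG1. The proof in [2], which is the only proof of the theorem known to us, uses a Lyapunov function of the type found in [9]:
$$\|x^k-x^*\|^2+\|x^k-x^{k-1}\|^2+\frac{2t_k^2}{t_{k-1}}\big(F(x^{k-1})-F_*\big).\tag{1.2}$$
Its monotonicity rests on the condition $t_{k+1}^2/t_k^2\le 1+t_k/t_{k-1}$, which links three consecutive stepsizes. NPG1 contains a square-root safeguard that enforces this condition for large $k$.

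Three ideas from the analysis of other algorithms are close to ours. Tupitsa [10] uses a potential that contains both terms of our energy, together with a weighted objective gap and a reserve variable. Ye et al. [12] discount a Lyapunov function by products of growth factors, assuming a globally Lipschitz gradient. Lan et al. [4] and Yagishita and Ito [11, (10)] count the iterations at which the curvature was underestimated, and we borrow this argument.

### 1.2 Contributions

We prove [2, Theorem 3.2] in full, as Theorem 3.1 below. The one-step estimates we use are known and are proved again here. The simplification lies in three points.

1. **Boundedness.** Under summable growth, the objective gap need not be telescoped: one occurrence can be discarded and the other cancels within the same iteration. This replaces (1.2) by
$$\|x^k-x^*\|^2+2t_k^2\|v^k\|^2,\qquad v^k\in\partial F(x^k).$$
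The three-stepsize condition, the safeguard and the two threshold indices of [2, Lemmas 3.2 and 3.3] all disappear from the proof.

2. **Stepsizes.** One count of the cuts replaces the induction, the logarithmic series and the proof by contradiction in [2, Lemmas 3.3(iii), 3.4 and 3.5].

3. **Convergence.** One inequality gives the limit of the values, the limit of the iterates and the rate. In [2] these take three separate arguments and an Opial-type lemma.

### 1.3 Structure of the paper

Section 2 records the estimates for one proximal gradient step, Section 3 proves the theorem, and Section 4 concludes. The Appendix, which is not used in Sections 2 and 3, extends the result to a boundary situation that the proof in [2] does not address.

## 2 Preliminaries

For a sequence generated by (1.1) and $k\ge0$, write
$$d^k=x^{k+1}-x^k,\qquad y^k=\nabla f(x^{k+1})-\nabla f(x^k),\qquad v^{k+1}=y^k-\frac{d^k}{t_k},\qquad e_k=F(x^k)-F_*\ge0 .$$

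Inequality (2.1) below is a form of the classical prox-grad inequality [1, Chapter 10]. Inequality (2.2) goes back to [9] and appears in this form, for optimal $x$, in [10, Lemma 1].

**Lemma 2.1** *Let Assumption 1 hold and let $f$ be convex. For arbitrary positive stepsizes, all $k\ge1$ and all $x\in\operatorname{dom}(g)$,*
$$\|x^{k+1}-x\|^2+\|d^k\|^2+2t_k\big(F(x^{k+1})-F(x)\big)\le\|x^k-x\|^2+2t_k\langle y^k,d^k\rangle,\tag{2.1}$$
$$\|x^{k+1}-x\|^2+\|d^k\|^2+2t_k\big(F(x^{k})-F(x)\big)\le\|x^k-x\|^2+2t_k^2\|v^k\|^2.\tag{2.2}$$
*In particular, (2.1) with $x=x^k$ reads*
$$\|d^k\|^2-t_k\langle y^k,d^k\rangle\le t_k(e_k-e_{k+1}).\tag{2.3}$$

*Proof* The convex function $\varphi_k(x)=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+g(x)$ satisfies $\varphi_k\le F$. The point $x^{k+1}$ minimizes the $2$-strongly convex function $2t_k\varphi_k+\|\cdot-x^k\|^2$, so
$$\|x^{k+1}-x\|^2+\|d^k\|^2+2t_k\big(\varphi_k(x^{k+1})-\varphi_k(x)\big)\le\|x^k-x\|^2.\tag{2.4}$$
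It remains to bound $\varphi_k(x^{k+1})$ from below in two ways.

The gradient inequality for $f$ at $x^{k+1}$ gives $\varphi_k(x^{k+1})\ge F(x^{k+1})-\langle y^k,d^k\rangle$. This proves (2.1).

The optimality condition of the preceding step is $v^k-\nabla f(x^k)\in\partial g(x^k)$, which gives
$$\varphi_k(x^{k+1})\ge F(x^k)-\|v^k\|\,\|d^k\|.\tag{2.5}$$
Inserting (2.5) into (2.4) with $x=x^k$ shows that $\|d^k\|\le t_k\|v^k\|$. Hence $\varphi_k(x^{k+1})\ge F(x^k)-t_k\|v^k\|^2$, which proves (2.2). ∎

## 3 Convergence of NPG1 for the convex problem (P) with locally Lipschitz $\nabla f$

**Assumption 2** *The function $f$ is convex, and $\nabla f$ is Lipschitz continuous on bounded subsets of $\operatorname{dom}(g)$.*

This is how local Lipschitz continuity is used in [2, proof of Lemma 3.3(iii)]. If $\operatorname{dom}(f)=\mathbb R^n$ or $\operatorname{dom}(g)$ is closed, it follows by compactness from Lipschitz continuity near each point. The Appendix shows that the pointwise condition suffices in all other cases too.

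---

**Algorithm 3.1** (NPG1 [2])

**Step 0.** Fix $x^0\in\operatorname{dom}(g)$, $t_{-1}=t_0>0$, $0<c_1<c_0<1/\sqrt2$, $\theta>0$, and numbers $\gamma_k\ge0$ with $\sum_k\gamma_k<\infty$. Put $k=0$.

**Step 1.** Obtain $x^{k+1}$ from (1.1).

**Step 2.** **If** $t_k\|y^k\|>c_0\|d^k\|$, **then** put $t_{k+1}=c_1\|d^k\|/\|y^k\|$. **Else** put $t_{k+1}=(1+\gamma_k')t_k$, where
$$\gamma'_k=\begin{cases}\min\big\{\gamma_k,\sqrt{1+t_k/t_{k-1}}-1\big\}&\text{if }t_k/t_{k-1}<\theta,\\ \gamma_k&\text{otherwise.}\end{cases}$$

**Step 3.** Increase $k$ by one and go to Step 1.

---

The stopping test is omitted because the theorem concerns the infinite sequence. We call $k$ a *cut* if the first branch of Step 2 is taken. At a cut, $t_{k+1}<(c_1/c_0)t_k$. Both branches therefore satisfy
$$t_{k+1}\le(1+\gamma_k)t_k,\qquad t_{k+1}\|y^k\|\le(1+\gamma_k)c_0\|d^k\|.\tag{3.1}$$
Put $\Gamma=\prod_{k\ge0}(1+\gamma_k)<\infty$. Assumptions 1 and 2 are in force for the rest of this section.

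**Lemma 3.1** *Let $x^*\in X^*$ and $E_k=\|x^k-x^*\|^2+2t_k^2\|v^k\|^2$. Then $E_{k+1}\le(1+\gamma_k)^2E_k$ for all $k\ge1$. Consequently $E_k\le\Gamma^2E_1$, and $\{x^k\}$ is bounded.*

*Proof* Convexity of $f$ gives $\langle y^k,d^k\rangle\ge0$. Using (2.3), and then discarding $e_{k+1}\ge 0$, we get
$$\|v^{k+1}\|^2=\|y^k\|^2+\frac{\|d^k\|^2-2t_k\langle y^k,d^k\rangle}{t_k^2}\le\|y^k\|^2+\frac{e_k-e_{k+1}}{t_k}\le\|y^k\|^2+\frac{e_k}{t_k}.\tag{3.2}$$
Multiply by $2t_{k+1}^2$ and add $\|x^{k+1}-x^*\|^2$. By (3.1), and then by (2.2) with $x=x^*$,
$$\begin{aligned}E_{k+1}&\le(1+\gamma_k)^2\big(\|x^{k+1}-x^*\|^2+2c_0^2\|d^k\|^2+2t_ke_k\big)\\&\le(1+\gamma_k)^2\big(E_k-(1-2c_0^2)\|d^k\|^2\big).\end{aligned}\tag{3.3}$$
Since $2c_0^2\le1$, the lemma follows. ∎

The first inequality in (3.2) is the estimate of [9], also used in [2, (3.14)–(3.15)]. Our argument departs from those proofs at the second inequality.

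**Lemma 3.2** *There are only finitely many cuts. That is, there is $k^*\ge1$ such that*
$$t_{k-1}\|y^{k-1}\|\le c_0\|d^{k-1}\|\qquad\text{for all }k\ge k^*.\tag{3.4}$$
*For any such $k^*$, the sequence $\{t_k\}_{k\ge k^*}$ is nondecreasing and has a finite limit $t^*$.*

*Proof* Let $N_k$ be the number of cuts among $0,\dots,k-1$. Multiplying the ratios of consecutive stepsizes gives
$$t_k\le\Gamma t_0\,(c_1/c_0)^{N_k}.\tag{3.5}$$
By Lemma 3.1, $\nabla f$ has a Lipschitz constant $L>0$ on the set of iterates. At every cut $k$ we thus have $c_1/L\le t_{k+1}\le\Gamma t_0(c_1/c_0)^{N_{k+1}}$, which bounds the number of cuts. The stepsize decreases only at cuts, and by (3.5) it never exceeds $\Gamma t_0$. ∎

**Theorem 3.1 (Hoai and Thai [2, Theorem 3.2])** *Under Assumptions 1 and 2, let $\{x^k\}$ be generated by Algorithm 3.1, and let $k^*$ and $t^*$ be as in Lemma 3.2.*

*(i) The values $F(x^k)$, $k\ge k^*$, decrease to $F_*$, and*
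$$F(x^k)-F(x^{k+1})\ge\frac{1-c_0}{t^*}\|x^{k+1}-x^k\|^2\qquad\text{for all }k\ge k^*.\tag{3.6}$$

*(ii) The iterates converge to a point of $X^*$.*

*(iii) For every $x^*\in X^*$ and every $k\ge k^*+1$,*
$$F(x^k)-F_*\le\frac{D}{2t_{k^*}(k-k^*)},$$
*where*
$$D=\max\Big\{\|x^*-x^{k^*}\|^2,\ \|x^*-x^{k^*}\|^2+\frac{t^*(2c_0-1)}{1-c_0}\big(F(x^{k^*})-F_*\big)\Big\}.$$

*Proof* For $k\ge k^*$, Lemma 3.2 gives $t_k\langle y^k,d^k\rangle\le c_0\|d^k\|^2$ and $t_{k^*}\le t_k\le t^*$. So (3.6) follows from (2.3). Set
$$\beta=\frac{t^*\max\{0,\,2c_0-1\}}{1-c_0},\qquad V_k(x^*)=\|x^k-x^*\|^2+\beta e_k .$$
Then $V_{k^*}(x^*)=D$, and (3.6) gives $(2c_0-1)\|d^k\|^2\le\beta(e_k-e_{k+1})$. Hence (2.1) with $x=x^*$ yields
$$V_{k+1}(x^*)+2t_{k^*}e_{k+1}\le V_k(x^*)\qquad\text{for all }k\ge k^*,\ x^*\in X^*.\tag{3.7}$$
Summing (3.7) and using the monotonicity of $\{e_k\}_{k\ge k^*}$, we obtain
$$2t_{k^*}(k-k^*)\,e_k\le2t_{k^*}\sum_{j=k^*+1}^ke_j\le D .$$
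This proves (iii) and (i).

The bounded sequence $\{x^k\}$ has a cluster point $\bar x$. It lies in $X^*$ because $F$ is closed and $e_k\to0$. The sequence $\{V_k(\bar x)\}_{k\ge k^*}$ is nonincreasing by (3.7) and has a subsequence tending to $0$. Thus $V_k(\bar x)\to0$, which proves (ii). ∎

The linear rate of [2, Theorem 3.3] follows from the same estimates.

**Corollary 3.1** *Suppose also that $c_0\le1/2$ and that $f$ is $\sigma$-strongly convex on a convex set containing $x^*\in X^*$ and the iterates. Then*
$$\|x^{k+1}-x^*\|^2\le(1-\sigma t_{k^*})\|x^k-x^*\|^2\qquad\text{for all }k\ge k^*.$$

*Proof* Now $\varphi_k(x^*)\le F_*-\frac\sigma2\|x^k-x^*\|^2$. Using this in (2.4) lowers the right-hand side of (2.1), for $x=x^*$, by $\sigma t_k\|x^k-x^*\|^2$. The claim follows from $2t_k\langle y^k,d^k\rangle\le\|d^k\|^2$, $e_{k+1}\ge0$ and $t_k\ge t_{k^*}$. ∎

*Remark 3.1* The proof gives slightly more than the statement.

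(i) The only property of $\gamma_k'$ that was used is $0\le\gamma_k'\le\gamma_k$. One may therefore take $\gamma_k'=\gamma_k$, which removes $\theta$ and the safeguard from NPG1. In [2, Remark 4.1(ii)] this is noted for the variant NPG2, which assumes a globally Lipschitz gradient.

(ii) Under Assumption 2, the endpoint $c_0=1/\sqrt2$ is admissible.

(iii) The gaps $e_k$ are summable and eventually nonincreasing, so $F(x^k)-F_*=o(1/k)$.

## 4 Conclusions

The summability of $\{\gamma_k\}$, which is used in [2] to make the stepsizes converge, also bounds the iterates directly. After that, only finitely many cuts can occur, and the classical analysis of the proximal gradient method applies. We have not treated the nonconvex results of [2], or its best-iterate estimate for nonsummable $\{\gamma_k\}$ [2, Theorem 3.1].

The restriction $c_0\le1/\sqrt2$ enters the proof of Theorem 3.1 only through Lemma 3.1. The theorem therefore holds for every $c_0<1$ whenever the iterates are bounded, for instance when $\operatorname{dom}(g)$ is bounded. We do not know whether they are always bounded in this larger range.

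## References

1. A. Beck. *First-Order Methods in Optimization*. SIAM, Philadelphia, 2017.
2. P.T. Hoai and N.P.D. Thai. Composite optimization problems via novel proximal gradient algorithms and applications. Preprint, Optimization Online, 2026.
3. P.T. Hoai, N.T. Vinh, and N.P.H. Chung. A novel stepsize for gradient descent method. *Oper. Res. Lett.*, 53:107072, 2024.
4. G. Lan, T. Li, and Y. Xu. Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291, 2024.
5. P. Latafat, A. Themelis, and P. Patrinos. On the convergence of adaptive first order methods: proximal gradient and alternating minimization algorithms. *Proc. Mach. Learn. Res.*, 242:197–208, 2024.
6. P. Latafat, A. Themelis, L. Stella, and P. Patrinos. Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. *Math. Program.*, 2024. arXiv:2301.04431.
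7. H. Liu, T. Wang, and Z. Liu. Some modified fast iterative shrinkage-thresholding algorithms with a new adaptive non-monotone step-size strategy for nonsmooth and convex minimization problems. *Comput. Optim. Appl.*, 83:651–691, 2022.
8. Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *Proc. Mach. Learn. Res.*, 119:6702–6712, 2020.
9. Y. Malitsky and K. Mishchenko. Adaptive proximal gradient method for convex optimization. In *NeurIPS*, 2024. arXiv:2308.02261.
10. N. Tupitsa. It's a TRAP! Transferable-reserve adaptive proximal gradient beyond $1.7/L$ without line search. arXiv:2612.15822, 2026.
11. S. Yagishita and M. Ito. Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670, 2025.
12. Z. Ye, S. Ma, J. Yang, and D. Zhou. A simple adaptive proximal gradient method for nonconvex optimization. arXiv:2510.06079, 2025.

## Appendix

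### A The pointwise form of local Lipschitz continuity

Assumption 1 allows the closure of $\operatorname{dom}(g)$ to meet the boundary of $\operatorname{dom}(f)$. An example is $f(x)=g(x)=x-\ln x$ on $(0,\infty)$. A gradient that is Lipschitz near each point need not then be Lipschitz on bounded sets. So boundedness alone does not supply the constant used in Lemma 3.2 and in [2, Lemma 3.3(iii)]. The theorem nevertheless remains true.

**Proposition A.1** *Let Assumption 1 hold, let $f$ be convex, and let $\nabla f$ be Lipschitz on some neighbourhood of each point of $\operatorname{dom}(g)$. Then Algorithm 3.1 makes finitely many cuts. Hence the conclusions of Lemma 3.2 and Theorem 3.1 hold.*

*Proof* Lipschitz continuity was used above only to bound the number of cuts, so Lemma 3.1, (3.3) and (3.5) remain valid. Suppose there are infinitely many cuts.

By (3.5), $t_k\to0$. Since $2c_0^2<1$, $\{E_k\}$ is bounded and $\{\gamma_k\}$ is summable, summing (3.3) shows that $d^k\to0$. By (3.1),
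$$t_{k+1}\|v^{k+1}\|\le(1+\gamma_k)(1+c_0)\|d^k\|\to0.$$
No $d^k$ vanishes: otherwise $v^{k+1}=0$, hence $d^{k+1}=0$, and by induction no further cut occurs. Put $u^k=d^k/\|d^k\|$.

*Step 1: $F(x^k)\to\infty$.* Along the cuts, $\|y^k\|/\|d^k\|>c_0/t_k\to\infty$ while $d^k\to0$. So no cluster point of the corresponding iterates lies in $\operatorname{dom}(g)$. As $F$ is closed and $\{x^k\}$ is bounded, $F(x^k)\to\infty$ along the cuts. At every other index $k\ge1$, (2.3) gives $F(x^k)\ge F(x^{k+1})$. Each value is thus at least the value at the next cut, which proves the claim.

For $z\in\operatorname{dom}(g)$, inequalities (2.4) and (2.5) give
$$\langle d^k,x^{k+1}-z\rangle\le t_k\big(F(z)-F(x^k)\big)+t_k\|v^k\|\,\|d^k\|.$$
The first term on the right is eventually negative, so
$$\limsup_{k\to\infty}\,\langle u^k,x^{k+1}-z\rangle\le0\qquad\text{for every }z\in\operatorname{dom}(g).\tag{A.1}$$

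*Step 2: the path has finite length.* Fix $z_0$ in the relative interior of $\operatorname{dom}(g)$. Choose a subsequence that attains the upper limit in (A.1) for $z_0$ and along which $u^k\to u$. The unit vector $u$ is parallel to the affine hull of $\operatorname{dom}(g)$, so $z_0-\varepsilon u\in\operatorname{dom}(g)$ for some $\varepsilon>0$. Applying (A.1) to this point shows that the upper limit for $z_0$ is at most $-\varepsilon$. For large $k$, therefore,
$$\varepsilon\|d^k\|\le-2\langle d^k,x^{k+1}-z_0\rangle\le\|x^k-z_0\|^2-\|x^{k+1}-z_0\|^2 .$$
By summation, $x^k$ converges to some $\bar x$, and there is a constant $M$ such that, for large $k$,
$$0<\sum_{j\ge k}\|d^j\|\le\frac{\|x^k-z_0\|^2-\|\bar x-z_0\|^2}{\varepsilon}\le M\|\bar x-x^k\|.\tag{A.2}$$

*Step 3: contradiction.* By (A.2), the unit vector $w^k=(\bar x-x^k)/\|\bar x-x^k\|$ is a nonnegative combination of the $u^j$, $j\ge k$, with total weight at most $M$. Let $w$ be a cluster point of $\{w^k\}$. From (A.1) and $x^{j+1}\to\bar x$ we get $\langle w,\bar x-z\rangle\le0$ for every $z\in\operatorname{dom}(g)$. Taking $z=x^k$ gives $\langle w,w^k\rangle\le0$ for all large $k$. Hence $\|w\|^2\le0$, although $w$ is a unit vector. ∎
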